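# Policy Targeting when Respondents Name Only a Few Friends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning whom to treat under network interference usually relies on complete friend lists, yet many surveys cap those lists. This paper determines how best to use a cap of $c$ names. We consider $n$ people on an undirected network of maximum degree $J$, with bounded, locally dependent outcomes. Everyone answers a baseline survey truthfully, treatment is assigned by fair coins, and $n$ grows with $J$ fixed. We show three results. (i) If each person names only the friend who comes first in a common random order, regret of order $n^{-1/2}$ is attainable over every policy class of finite VC dimension. (ii) If answers may include a short message, the minimax regret over all surveys and estimators is of order $\sqrt{2^J(J+J^{1+1/c}/c)\,v\log(2J)/n}$ for the hardest classes of VC dimension $v$. The cap therefore multiplies the worst-case sample size by a factor of order $1+J^{1/c}/c$, which is bounded once $c^c\ge J$. (iii) If respondents instead choose $c\le J/4$ names independently at random, the factor is at least exponential in $J$.

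*Keywords:* Treatment Choice, Spillovers, Censored Networks, Survey Design.
*JEL Codes:* C14, C31, C44, C83.

## 1 Introduction

Network data are costly, and a method for targeting treatments is more useful the less of them it needs. Viviano (2020) shows that a policy can account for spillovers without any network data on the target population. His method, Network Empirical Welfare Maximization (NEWM), still needs the entire neighborhood of each experimental participant. In its application no one has more than five neighbors, but the underlying survey (Cai et al., 2015) asked for five names. This paper asks: "if each respondent may name only $c$ friends, which friends should she name, and how much welfare does the cap cost?"

We keep Viviano's model of anonymous interference between neighbors, with bounded outcomes and an undirected network of degree at most $J$. There is no model of link formation. Before the experiment, all $n$ people answer a survey truthfully. The researcher chooses the rule by which they select at most $c$ friends, and may also request a short message, such as the number of friends. All orders of magnitude refer to $n\to\infty$ at fixed $J$, with constants that do not depend on $J$ or $c$.

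The paper makes three contributions.

First, we show that one name is enough. Everyone receives a public lottery number, and each respondent names her friend with the lowest number. The researcher records for each person *who named her*, and runs NEWM on these reversed lists with suitable weights. The estimated welfare is exactly unbiased, and the regret is of order $n^{-1/2}$.

Second, we find the price of the cap when short messages are allowed. The key quantity is

$$\alpha=\frac{c}{J^{1+1/c}}.\tag{1}$$

A lottery survey recovers a probability sample of complete neighborhoods, with effective sampling fraction at least a constant times $\alpha$. Under fair-coin assignment, no other survey improves on the resulting worst-case regret by more than a constant factor. For the hardest classes of a given VC dimension, the sample size required with $c$ names is of order $1+J^{1/c}/c$ times the one required with complete lists. This factor is of order $J$ for one name and $\sqrt J$ for two. It becomes bounded at about $\log J/\log\log J$ names.

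Third, we show that coordination across respondents matters. If they choose their names independently at random and $c\le J/4$, the factor is at least exponential in $J$, even when they report how many friends they have.

These results concern the design of new surveys. They do not repair existing data in which respondents listed their closest friends.

Section 2 describes the idea. Section 3 gives the assumptions and the surveys, and Section 4 the regret bounds. Section 5 contains an extension, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related literature

We evaluate policies by regret, following Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). The closest paper is Viviano (2020), from which we take the welfare criterion, the weighting estimator and the use of graph coloring. Ananth (2026) studies assignment rules on networked populations, and Kandiros et al. (2026) develop minimax theory for experiments on an observed network. Here the measurement of the network is part of the decision problem.

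Chandrasekhar and Lewis (2016), Griffith (2022) and Marray (2025) study the bias that sampled or censored links cause in spillover regressions, and propose corrections. Ott et al. (2019) supplement capped lists with friend counts. Breza et al. (2020) and Reeves et al. (2024) combine partial data with a model of link formation. Eckles et al. (2022) study network queries for seeding under a given diffusion model. Other work dispenses with network data by using several clusters or periods (Viviano and Rudder, 2020; Cortez et al., 2022). To our knowledge, earlier work does not optimize over naming rules or bound what every capped survey can achieve.

Our sampling devices are borrowed. Coordination through common random numbers goes back to Brewer et al. (1972), and underlies min-hashing (Broder, 1997; Cohen, 1997). Halving a common list until a sample fits appears in Gibbons and Tirthapura (2001). Uncorrelated threshold weights are due to Duffield et al. (2007), and Cohen et al. (2009) combine thresholds across coordinated samples. We also use the exponential size estimates of Cohen (1997), random offsets as in Pettie and Wang (2021), and polynomial extrapolation in the spirit of Cortez et al. (2022). What is new is their use to recover neighborhoods from incoming nominations, the exponent in (1), and the proof that it cannot be improved.

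## 2 Capped surveys: a stylized description

This section gives intuition only.

A person with $J>c$ friends cannot report her own neighborhood. Her friends can, because each of them needs to spend only one name on her. If they choose independently, they all name her with probability $(c/J)^J$ on a regular network. A common ranking makes their choices agree.

Suppose that her lottery number is $u\in[0,1]$, and that everyone names the $c$ friends with the lowest numbers. A given friend omits her only if $c$ of that friend's other friends have lower numbers. This has probability at most $(eJu/c)^c$. She has at most $J$ friends, so she is likely to be named by all of them when $J(eJu/c)^c$ is small, that is, when $u$ is below a constant times $\alpha$.

Two difficulties remain. The chance of being named by all of one's friends depends on links that are not observed, so inverse-probability weights are not immediately available. Moreover, a different rule might do better by encoding hidden links in the choice of names, or by making use of incomplete neighborhoods. Section 3.3 deals with the first difficulty and Section 4.2 with the second.

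## 3 Set up and identification

### 3.1 Interference and welfare

There are $n$ people with observed covariates $Z_i$, of which a subvector $X_i$ may be used for targeting. They are linked by an unobserved undirected network $A$. Write $N_i$ for the set of friends of $i$, and $\bar N_i=N_i\cup\{i\}$. We treat $A$ and $Z$ as fixed.

**Assumption 3.1** (Outcomes). Every person has at most $J$ friends. Outcomes satisfy $Y_i=Y_i(D_i,\sum_{k\in N_i}D_k)$, where $D_i\in\{0,1\}$ is the treatment and

$$Y_i(d,s)=r(d,s,Z_i,|N_i|,\varepsilon_i)\in[-1,1]$$

for an unknown function $r$. The $\varepsilon_i$ of any set of people at pairwise distance at least three are mutually independent.

**Assumption 3.2** (Experiment). The treatments are mutually independent and independent of $(\varepsilon_i)_{i\le n}$. The probabilities $P(D_i=1)$ are known and lie in $[p,1-p]$, where $0<p\le 1/2$.

**Assumption 3.3** (Policies). The class $\Pi$ of maps $\pi:\mathcal X\to\{0,1\}$ has VC dimension $v$, with $1\le v<\infty$.

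Let $\delta=p^{J+1}$, which bounds the probability of every exposure from below. Welfare and regret are

$$W(\pi)=\frac1n\sum_{i=1}^n\mathbb E\,Y_i\Big(\pi(X_i),\sum_{k\in N_i}\pi(X_k)\Big),\qquad \mathrm{Reg}(\hat\pi)=\mathbb E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Big].$$

If welfare in a separate target population differs from $W$ by at most $\mathcal K$ uniformly over $\Pi$, our upper bounds increase by $2\mathcal K$, as in Viviano (2020).

### 3.2 Surveys

Fix integers $1\le c\le J$ and a number $\ell$, none of which depends on $n$.

**Definition 3.1** (Survey with $c$ names). The researcher draws a random element $\xi$, independent of treatments and unobservables. Each person $k$ gives an answer that is a function of $(k,\xi,Z,N_k)$. The answer consists of at most $c$ members of $N_k$ and a binary message of expected length at most $\ell$. The researcher observes $\xi$, all answers, and $(Z_i,D_i,Y_i)_{i\le n}$.

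The answer functions are otherwise arbitrary, and $\xi$ may contain separate coins for each respondent. A message can hold a friend count, but for large $n$ it is too short to hold an additional name.

### 3.3 Lottery surveys

Give each person an independent uniform lottery number $u_i\in(0,1)$. Let

$$\hat N_i=\{k:\ k\text{ names }i\}\subseteq N_i.$$

Call $i$ *complete* if $\hat N_i=N_i$. If $i$ reports $|N_i|$, the researcher can tell whether she is complete. We use three surveys, each with its own weights $\omega_i$. In the first two, a person without friends has weight one.

**Survey 1** ($c\ge2$). Person $k$ finds the largest cutoff $\tau_k\in\{1,\frac12,\frac14,\dots\}$ such that at most $c$ of her friends have lottery numbers below $\tau_k$. She names those friends, and reports $\tau_k$ and $|N_k|$. The weight is

$$\omega_i=\frac{1\{i\text{ is complete}\}}{\min_{k\in\hat N_i}\tau_k}.$$

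In words, everyone sees the same shuffled roster and shortens it by halves until her friends on it fit the cap. For $c=1$ these weights can have infinite variance, so we use a different message.

**Survey 2** (one name and a message). Each person $j$ also receives public standard exponential marks $E_{jq}$ and uniform offsets $s_{jq}\in(0,1)$, for $q=1,2,3$, all independent. Person $k$ names her friend $i$ with the lowest lottery number. She reports $|N_k|$ and the three integers

$$L_{kq}=\Big\lfloor\log_2\min_{j\in N_k}E_{jq}+s_{iq}\Big\rfloor.$$

With $\gamma_0=\Gamma(2/3)\int_0^12^{x/3}dx$, the weight is

$$\omega_i=1\{i\text{ is complete}\}\;\gamma_0^{-3}\prod_{q=1}^3 2^{(s_{iq}-\min_{k\in\hat N_i}L_{kq})/3}.$$

**Survey 3** (one name and nothing else). Each person names her friend with the lowest lottery number. With $P_j$ the Legendre polynomial of degree $j$, the weight is

$$\omega_i=g(u_i),\qquad g(u)=\sum_{j=0}^{J(J-1)}(2j+1)P_j(1-2u).$$

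Only Survey 3 requires the researcher to know the bound $J$. Throughout, $C$ denotes a universal constant that may change from line to line.

**Proposition 3.1** (Identification). *On every network of maximum degree at most $J$, each of the three surveys satisfies*

$$\mathbb E\big[\omega_i\,\varphi(\hat N_i)\big]=\varphi(N_i)\tag{2}$$

*for every person $i$ and every real function $\varphi$ on the subsets of $N_i$. In addition:*

1. *In Survey 1, $\mathbb E\omega_i^2\le4e/\alpha$, and $\mathbb E\omega_i\omega_j=1$ for $i\ne j$.*
2. *In Survey 2, $\mathbb E\omega_i^2\le CJ^2=C/\alpha$.*
3. *In Survey 3, $\mathbb E\omega_i^2\le J^4$.*

*In each survey, $\mathbb E|\omega_i|^{5/2}$ is bounded by a function of $J$, and messages have expected length at most $C\log(2J)$.*

The proposition does not involve the experiment. It gives an unbiased estimate of any population average of neighborhood statistics.

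## 4 Empirical welfare maximization with capped lists

### 4.1 Estimation and regret

For a set $S\subseteq N_i$, define

$$\mathcal E_i(\pi,S)=\Big\{D_i=\pi(X_i),\ \sum_{k\in S}D_k=\sum_{k\in S}\pi(X_k)\Big\},\qquad \psi_i(\pi,S)=\frac{1\{\mathcal E_i(\pi,S)\}}{P(\mathcal E_i(\pi,S))}\,Y_i.$$

The probability is computed from the design with $S$ held fixed. We choose

$$\hat\pi\in\arg\max_{\pi\in\Pi}\hat W(\pi),\qquad \hat W(\pi)=\frac1n\sum_{i=1}^n\omega_i\,\psi_i(\pi,\hat N_i).\tag{3}$$

This is the inverse-probability criterion of NEWM on the reversed lists, with one weight per person. The mixed-integer linear program of Viviano (2020) therefore applies after its coefficients are rescaled. By (2), $\mathbb E\hat W(\pi)=W(\pi)$.

**Theorem 4.1** (Regret of lottery surveys). *Let Assumptions 3.1–3.3 hold. Use Survey 1 if $c\ge2$ and Survey 2 if $c=1$. Then*

$$\mathrm{Reg}(\hat\pi)\le C\sqrt{\Big(J+\frac{J^{1+1/c}}{c}\Big)\frac{v\log(2J)}{\delta n}}+C'\,\frac{\log^2(2n)}{n^{3/5}},$$

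*where $C'$ depends only on $(J,p,v)$. For Survey 3, the same bound holds with $J^5$ in place of $J+J^{1+1/c}/c$.*

### 4.2 No survey does better

Now let $p=1/2$. Define $\mathcal R_n$ as the infimum, over all surveys in Definition 3.1 and all possibly randomized estimators $\hat\pi\in\Pi$, of the largest regret over populations satisfying Assumption 3.1.

A *bag* is a list of $J$ covariate values, with repetitions allowed. Say that $\Pi$ *shatters* a collection of bags if, for each subcollection, some policy treats exactly those bags in full. A class of VC dimension $v$ always shatters $v$ bags, each of which repeats one value. It may shatter more, as is known from multiple-instance learning (Sabato and Tishby, 2012).

**Example 4.1.** Let $d=\lfloor\log_2(2J)\rfloor$. Covariates are pairs $(j,T)$ with $j\in\{1,\dots,v\}$ and $T\subseteq\{1,\dots,d\}$. A policy chooses $T_1,\dots,T_v$ and treats every value except $(1,T_1),\dots,(v,T_v)$. This class has VC dimension $v$. The set $\{(j,T):a\in T\}$ has $2^{d-1}\le J$ elements, and it is treated in full exactly when $a\notin T_j$. Hence the class shatters $vd$ bags.

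**Theorem 4.2** (Lower bound for all surveys). *Let $p=1/2$, fix $c$, $J$ and $\ell$, and suppose that $\Pi$ shatters $m$ bags. Then*

$$\liminf_{n\to\infty}\sqrt n\,\mathcal R_n\ \ge\ \frac1C\sqrt{2^J\Big(J+\frac{J^{1+1/c}}c\Big)m}.$$

**Corollary** (Price of the cap). *Let $p=1/2$, and fix $\ell$ large enough for the messages in Proposition 3.1. For the class in Example 4.1, the lower and upper limits of $n\mathcal R_n^2$ are both within universal constant factors of*

$$2^J\,J\,v\log(2J)\times\Big(1+\frac{J^{1/c}}c\Big).$$

*For any other class of VC dimension $v$, the upper bound holds, and the lower bound holds without the factor $\log(2J)$.*

The case $c=J$ is the benchmark of complete lists, so the last factor is the cost of the cap in sample size. It is at most two when $c^c\ge J$. It diverges with $J$ when $c\le(1-\epsilon)\log J/\log\log J$ for a fixed $\epsilon>0$. We have not optimized the universal constants.

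The proof of Theorem 4.2 uses a random regular network. Respondents cannot favor many people at once without exceeding the cap, so only a fraction of order $\alpha$ of neighborhoods can be nearly complete. A counting argument then shows that names and messages are too few to locate the remaining links.

### 4.3 Independent naming

The most obvious randomized survey lets each respondent sample her own names.

**Theorem 4.3.** *Let $p=1/2$ and let Assumption 3.3 hold. Consider any survey as in Definition 3.1 in which respondents independently name uniformly random subsets of $\min\{c,|N_k|\}$ friends. For every sequence of estimators,*

$$\liminf_{n\to\infty}\sqrt n\,\sup\mathrm{Reg}(\hat\pi)\ \ge\ \frac1{16}\sqrt{v\,(J/c)^{J-c}},$$

*where the supremum is over populations satisfying Assumption 3.1.*

For $c\le J/4$ we have $(J/c)^{J-c}\ge2^{3J/2}$. Under a common lottery, the corresponding quantity is $2^J$ times a polynomial in $J$.

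## 5 Extension: using the answers to assign treatments

The factor $2^J$ comes from independent assignment. If treatments may depend on the answers, one name per person removes it. The construction is close to the random-priority clustering of Ugander and Yin (2023), which is formulated for a known network.

**Proposition 5.1.** *Let Assumptions 3.1 and 3.3 hold. There are a survey with one name and messages of expected length at most $C\log(2J)$, a randomized assignment computed from its answers, and an estimator such that*

$$\mathrm{Reg}(\hat\pi)\le CJ^4\sqrt{v\log(2J)/n}.$$

We do not claim that this power of $J$ is optimal.

## 6 Conclusions

On bounded-degree networks, a cap on friend lists need not prevent nonparametric policy learning. Respondents should select names through a common lottery, and researchers should use the nominations that each person receives. Under fair-coin assignment, and with short messages, this is minimax optimal up to constants for the hardest classes of a given VC dimension.

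The analysis requires a full census, symmetric friendships, and respondents who can apply the naming rule to all of their friends. The lower bounds concern surveys taken before treatment. Nonresponse, imperfect recall, and the price of the cap when the experiment is also optimized remain open.

## References

Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*(1).

Brewer, K. R. W., L. J. Early, and S. F. Joyce (1972). Selecting several samples from a single population. *Australian Journal of Statistics 14*(3).

Breza, E., A. G. Chandrasekhar, T. H. McCormick, and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review 110*(8).

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

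Cai, J., A. de Janvry, and E. Sadoulet (2015). Social networks and the decision to insure. *American Economic Journal: Applied Economics 7*(2).

Chandrasekhar, A. G. and R. Lewis (2016). Econometrics of sampled networks. Working paper.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences 55*(3).

Cohen, E., H. Kaplan, and S. Sen (2009). Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *Proceedings of the VLDB Endowment 2*(1).

Cortez, M., M. Eichhorn, and C. L. Yu (2022). Staggered rollout designs enable causal inference under interference without network knowledge. In *NeurIPS*.

Duffield, N., C. Lund, and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM 54*(6).

Eckles, D., H. Esfandiari, E. Mossel, and M. A. Rahimian (2022). Seeding with costly network information. *Operations Research 70*(4).

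Gibbons, P. B. and S. Tirthapura (2001). Estimating simple functions on the union of data streams. In *SPAA*.

Griffith, A. (2022). Name your friends, but only five? The importance of censoring in peer effects estimates using social network data. *Journal of Labor Economics 40*(4).

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A 69*(2).

Kandiros, V., C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*(2).

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*(4).

Marray, K. (2025). Estimating spillover effects from sampled connections. arXiv:2410.17154.

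McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Ott, M. Q., M. T. Harrison, K. J. Gile, N. P. Barnett, and J. W. Hogan (2019). Fixed choice design and augmented fixed choice design for network data with missing observations. *Biostatistics 20*(1).

Pettie, S. and D. Wang (2021). Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *STOC*.

Reeves, S. W., S. Lubold, A. G. Chandrasekhar, and T. H. McCormick (2024). Model-based inference and experimental design for interference using partial network data. arXiv:2406.11940.

Sabato, S. and N. Tishby (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research 13*.

Ugander, J. and H. Yin (2023). Randomized graph cluster randomization. *Journal of Causal Inference 11*(1).

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

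Viviano, D. (2020). Policy targeting under network interference. arXiv:1906.10258, version of December 2020. Revised version in *Review of Economic Studies* (2025).

Viviano, D. and J. Rudder (2020). Policy design in experiments with unknown interference. arXiv:2011.08174, with later revisions.

## Appendix A Notation

Constants $C_J$ depend only on $J$, and constants $C'$ only on $(J,p,v)$. A person's *ticket* consists of all the random numbers drawn for her. Tickets are independent across people. In each lottery survey, $(\omega_i,\hat N_i)$ is a function of the tickets within distance two of $i$.

Two policies *differ at $i$* if they disagree at $X_k$ for some $k\in\bar N_i$. For nonnegative numbers $a_1,\dots,a_n$, let

$$\bar a=\sum_ia_i,\qquad d_a(\pi,\pi')=\sum_ia_i\,1\{\pi,\pi'\text{ differ at }i\}.$$

Covariates are fixed, so every supremum over $\Pi$ is a maximum over finitely many assignments.

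## Appendix B Auxiliary lemmas

**Lemma B.1.** *For each integer $l\ge0$, $\Pi$ has a $2^{-l}\bar a$-net in $d_a$ whose size $M_l$ satisfies $\log(2M_l)\le Cv(l+\log(2J))$.*

*Proof.* Assume $\bar a>0$. Draw $i$ with probability $a_i/\bar a$ and then $k$ uniformly from $\bar N_i$. Let $\mu$ be the law of $X_k$. Then $d_a(\pi,\pi')\le(J+1)\bar a\,\mu(\pi\ne\pi')$. By Haussler (1995), $\Pi$ has an $\epsilon$-net in $L^1(\mu)$ of size at most $e(v+1)(2e/\epsilon)^v$. Take $\epsilon=2^{-l}/(J+1)$. ∎

**Lemma B.2.** *Suppose that $G_i(\pi)$ depends on $\pi$ only through $(\pi(X_k))_{k\in\bar N_i}$, and that $|G_i(\pi)|\le\bar G_i$. Suppose also that $G_i(\cdot)$ and $\bar G_i$ are functions of $\varepsilon_i$ and the tickets within distance two of $i$. Then*

$$\mathbb E\sup_\pi\Big|\sum_i\big(G_i(\pi)-\mathbb EG_i(\pi)\big)\Big|\le C\Big(J^4\,v\log(2J)\sum_i\mathbb E\bar G_i^2\Big)^{1/2}.$$

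*Proof.* Each person has at most $J^4$ others within distance four. Greedy coloring gives at most $J^4+1$ groups within which all distances are at least five. Within a group $I$, the processes $G_i$ are mutually independent.

Apply symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3), using Lemma B.1 with $a_i=\bar G_i^21\{i\in I\}$. The contribution of $I$ is at most $C(v\log(2J)\sum_{i\in I}\mathbb E\bar G_i^2)^{1/2}$. Sum over groups and use Cauchy–Schwarz. ∎

Coloring loses powers of $J$. For the leading term of the regret we need a bound in terms of the actual variance.

**Lemma B.3.** *Consider $M$ sums of the form $S=\sum_i\zeta_i$. In each, $\zeta_i$ is a centered function of $(D_k)_{k\in\bar N_i}$, $|\zeta_i|\le b_i$, and $\mathrm{Var}(S)\le\sigma^2$. Then*

$$\mathbb E\max|S|\le C\sigma\sqrt{\log(2M)}+C_J\|b\|_4\log(2M).$$

*Proof.* Write $S=\sum_k\Delta_k$, where $\Delta_k$ are the martingale differences obtained by revealing $D_1,D_2,\dots$ in order. Only the terms with $i\in\bar N_k$ contribute to $\Delta_k$. Hence $|\Delta_k|\le B_k:=2\sum_{i\in\bar N_k}b_i$, and

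$$V_k:=\mathbb E[\Delta_k^2\mid D_1,\dots,D_{k-1}]\in[0,B_k^2]$$

depends only on treatments within distance two of $k$. Let $V=\sum_kV_k$, so that $\mathbb EV\le\sigma^2$.

Suppose $2|\lambda|\max_kB_k\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{2\lambda S-4\lambda^2V}\le1$. Cauchy–Schwarz then gives $\mathbb Ee^{\lambda S}\le(\mathbb Ee^{4\lambda^2V})^{1/2}$.

Changing $D_j$ changes $V$ by at most $w_j$, the sum of $B_k^2$ over $k$ within distance two of $j$. These numbers satisfy $\sum_jw_j^2\le C_J\|b\|_4^4$. The bounded differences inequality (McDiarmid, 1989) states that $\log\mathbb Ee^{t(V-\mathbb EV)}\le t^2\sum_jw_j^2/8$. Consequently, for a large enough $C_J$,

$$\log\mathbb Ee^{\lambda S}\le2\lambda^2\sigma^2+1\qquad\text{whenever }|\lambda|\le1/(C_J\|b\|_4).$$

For positive $\lambda$ in this range, $\mathbb E\max|S|\le(\log(2M)+1)/\lambda+2\lambda\sigma^2$. Take $\lambda$ to be the smaller of $\sqrt{\log(2M)}/\sigma$ and $1/(C_J\|b\|_4)$. ∎

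## Appendix C Identification

*Proof of Proposition 3.1.* In Surveys 1 and 2, a person without friends has weight one, so we consider people with at least one friend.

**Survey 1.** Let $I$ be a set of one or two people. Let $\tau_k^I$ be the cutoff that $k$ would choose if $u_i$ were replaced by zero for all $i\in I$. It is positive because $c\ge2$.

For every $x>\max_{i\in I\cap N_k}u_i$, the replacement leaves unchanged the number of friends of $k$ below $x$. Thus $\tau_k$ exceeds this maximum if and only if $\tau_k^I$ does, and in that case the two cutoffs are equal. With $T_i^I=\min_{k\in N_i}\tau_k^I$, it follows that

$$\prod_{i\in I}\omega_i=\prod_{i\in I}\frac{1\{u_i<T_i^I\}}{T_i^I}.$$

The $T_i^I$ do not depend on $(u_i)_{i\in I}$, so this product has mean one. This proves $\mathbb E\omega_i\omega_j=1$. It also proves (2), because $\omega_i=0$ unless $\hat N_i=N_i$.

Write $T=T_i^{\{i\}}$, so that $\mathbb E\omega_i^z=\mathbb ET^{1-z}$ for $z\ge1$. If $T<x\le1$, then some friend of $i$ has at least $c$ other friends with lottery numbers below $2x$. Therefore

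$$P(T<x)\le J\binom{J-1}{c}(2x)^c\le(2ex/\alpha)^c.$$

Since $c\ge2$ and $\alpha\le1$, we get $P(T<x)\le\min\{1,(2ex/\alpha)^2\}$ for all $x>0$. Integration gives $\mathbb ET^{-1}\le4e/\alpha$ and $\mathbb ET^{-3/2}\le C\alpha^{-3/2}$.

**Survey 2.** Let $B=\bigcup_{k\in N_i}N_k$, which contains $i$, and let $t=|B|\le J^2$. Person $i$ is complete exactly when she has the lowest lottery number in $B$. This event has probability $1/t$ and is independent of the marks and offsets.

Let $M_q=\min_{j\in B}E_{jq}$, so that $tM_q$ is standard exponential. Let $U_q$ be the fractional part of $\log_2M_q+s_{iq}$. It is uniform and independent of $M_q$, and the three pairs $(M_q,U_q)$ are independent. If $i$ is complete, then $2^{\min_kL_{kq}-s_{iq}}=M_q2^{-U_q}$. Hence

$$\omega_i=t\,1\{i\text{ is complete}\}\prod_{q=1}^3\frac{(tM_q)^{-1/3}\,2^{U_q/3}}{\gamma_0}.$$

Each factor in the product has mean one, has a law that does not depend on the network, and has finite moments of every order below three. This gives (2), and $\mathbb E\omega_i^z\le Ct^{z-1}$ for $z\in\{2,5/2\}$.

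**Survey 3.** Given $u_i=u$, the set $\hat N_i$ is a fixed function of the indicators $1\{u_j<u\}$, where $j\ne i$ ranges over the friends of the friends of $i$. There are at most $J(J-1)$ such indicators, and they are independent Bernoulli variables with mean $u$. When all of them are zero, $\hat N_i=N_i$.

Thus $f(u)=\mathbb E[\varphi(\hat N_i)\mid u_i=u]$ is a polynomial of degree at most $J(J-1)$, with $f(0)=\varphi(N_i)$. The polynomials $P_j(1-2u)$ are orthogonal on $[0,1]$, have squared norm $1/(2j+1)$, and equal one at $u=0$. It follows that $\int_0^1gf=f(0)$, which is (2). Also $\int_0^1g^2=(J^2-J+1)^2\le J^4$, and $|g|\le J^4$.

**Messages.** Encode friend counts in binary, and encode $\log_2(1/\tau_k)$ and $L_{kq}$ in unary with a sign. We have $\tau_k\ge\frac12\min_{j\in N_k}u_j$. The minimum of at most $J$ independent uniform or standard exponential variables has expected absolute logarithm at most $C\log(2J)$. This gives the bound on length. ∎

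## Appendix D Regret bounds

### D.1 Proof of Theorem 4.1

Let $\mathbb E_D$ denote expectation over treatments, given tickets and unobservables. Write $\psi_i(\pi)=\psi_i(\pi,\hat N_i)$ and

$$G_i(\pi)=\omega_i\,\mathbb E_D\psi_i(\pi),\qquad S(\pi)=\sum_i\big(\omega_i\psi_i(\pi)-G_i(\pi)\big).$$

By (2), $\sum_i\mathbb EG_i(\pi)=nW(\pi)$. Since $\hat\pi$ maximizes $\hat W$,

$$\frac n2\,\mathrm{Reg}(\hat\pi)\le\mathbb E\sup_\pi|S(\pi)|+\mathbb E\sup_\pi\Big|\sum_i\big(G_i(\pi)-\mathbb EG_i(\pi)\big)\Big|.\tag{4}$$

Put $\Omega=J+1/\alpha$ for Surveys 1 and 2, and $\Omega=J^5$ for Survey 3. We have $|G_i|\le|\omega_i|$, $\mathbb E\omega_i^2\le C\Omega$ and $J^4\le C2^J\le C/\delta$. By Lemma B.2, the last term of (4) is at most $C\sqrt{n\Omega v\log(2J)/\delta}$. It remains to bound the first term.

**Step 1: covariances.** Condition on tickets and unobservables. Let $I=\bar N_i\cap\bar N_j$ and $\kappa_{ij}=p^{-|I|}1\{I\ne\emptyset\}$. For the event $\mathcal E$ that defines $\psi_i(\pi)$,

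$$\big|\mathbb E_D[\psi_i(\pi)\mid D_I]\big|\le\frac{P(\mathcal E\mid D_I)}{P(\mathcal E)}\le p^{-|I|}.$$

The ratio has mean one, so the conditional expectation has second moment at most $p^{-|I|}$. The two scores are conditionally independent given $D_I$. Hence $|\mathrm{Cov}_D(\psi_i(\pi),\psi_j(\pi'))|\le\kappa_{ij}$ for all $\pi,\pi'$. With $a_i=|\omega_i|\sum_j|\omega_j|\kappa_{ij}$, we obtain

$$\mathrm{Var}_D\,S(\pi)\le\bar a,\qquad\mathrm{Var}_D\big(S(\pi)-S(\pi')\big)\le4\,d_a(\pi,\pi').\tag{5}$$

**Step 2: the size of $\bar a$.** The sequence $p^{-s}/s$ is nondecreasing over integers $s\ge1$, and $\sum_j|\bar N_i\cap\bar N_j|\le(J+1)^2$. Therefore $\sum_j\kappa_{ij}\le(J+1)/\delta$. Also $\kappa_{ij}\le1/\delta$.

For Survey 1, Proposition 3.1 now gives $\mathbb Ea_i\le(4e/\alpha+J+1)/\delta$. For Survey 3, Cauchy–Schwarz gives $\mathbb Ea_i\le(J+1)J^4/\delta$.

In Survey 2, two complete people cannot have a common friend. If $i\ne j$ and $\omega_i\omega_j\kappa_{ij}\ne0$, then $i$ and $j$ are friends who name each other. Such pairs form a matching, so $\bar a\le2\delta^{-1}\sum_i\omega_i^2$.

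In all three cases,

$$\mathbb E\bar a\le Cn\Omega/\delta.\tag{6}$$

**Step 3: chaining.** Fix one policy $\pi_0$ and let $L=\lceil2\log_2n\rceil$. For $1\le l\le L$, let $\pi_l$ be a point nearest to $\pi$ in the net of Lemma B.1. There are at most $M_lM_{l-1}$ possible pairs $(\pi_l,\pi_{l-1})$, and each satisfies $d_a(\pi_l,\pi_{l-1})\le3\cdot2^{-l}\bar a$.

Apply Lemma B.3, with $b_i=4|\omega_i|/\delta$ and the variances in (5), to $S(\pi_0)$ and to the increments at each level. Summing over levels gives

$$\mathbb E_D\sup_\pi|S(\pi_L)|\le C\sqrt{\bar a\,v\log(2J)}+C'\|\omega\|_4\log^2(2n).$$

Since $\omega_i^2\le a_i$, the sum of $\omega_i^2$ over the people at whom $\pi$ and $\pi_L$ differ is at most $\bar a/n^2$. By Cauchy–Schwarz, $|S(\pi)-S(\pi_L)|\le4\delta^{-1}\sqrt{\bar a/n}$. Finally,

$$\mathbb E\|\omega\|_4\le\Big(\sum_i\mathbb E|\omega_i|^{5/2}\Big)^{2/5}\le C_Jn^{2/5}.$$

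Take expectations, use (6), and substitute in (4). ∎

### D.2 A random network that no survey reveals

Let $R$ be a multiple of $J$. A *block* has $R$ receivers and $R$ senders. The senders are divided into classes $V_1,\dots,V_J$ of size $R/J$. Let $\mathcal G$ be the set of bipartite networks in which each receiver has one friend in each class and each sender has $J$ friends. Draw $A$ uniformly from $\mathcal G$, independently of $\xi$. The links to different classes are then independent.

Call a link *hidden* if neither end names the other. Let $h_i$ be the number of hidden links of receiver $i$, which is determined by the answers. Limits below are taken as $R\to\infty$. They are uniform over surveys with given $(c,J,\ell)$.

**Lemma D.1** (Few neighborhoods are nearly complete). *For every survey, $R^{-1}\sum_i\mathbb E\,2^{-h_i}\le C\alpha+o(1)$, where the sum is over receivers.*

*Proof.* Fix $\xi$. Let $g_i$ be the number of friends of $i$ who do not name her, and let $\mu_i=\mathbb Eg_i$. Whether her friend in $V_b$ names her depends only on the links to $V_b$. So $g_i$ is a sum of independent Bernoulli variables. Since $h_i\ge g_i-c$,

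$$\mathbb E\,2^{-h_i}\le\min\{1,\ 2^ce^{-\mu_i/2}\}.\tag{7}$$

For an integer $z\ge1$, let $\beta$ be the fraction of receivers with $\mu_i\le cz$. We claim that

$$\beta\le15\alpha z^2+o(1),\quad\text{uniformly in }\xi.\tag{8}$$

If $cz>J/2$, then $\alpha\ge c/(2cz)^{1+1/c}\ge1/(4z^2)$, and the claim holds.

Suppose that $cz\le J/2$. A sender's friends form a uniform $J$-subset of the receivers. If $K$ of them have $\mu_i\le cz$, she leaves at least $(K-c)_+$ of those unnamed. Summing over the $R$ senders gives

$$\mathbb E(K-c)_+\le cz\beta.\tag{9}$$

Take any sequence of surveys and values of $\xi$, with $R\to\infty$, along which $\beta$ has a positive limit. Denote that limit by $\beta$ as well. Then (9) holds with $K\sim\mathrm{Bin}(J,\beta)$, and it suffices to prove (8) in this case.

First, $J\beta-c\le cz\beta\le J\beta/2$, so $\beta\le2c/J$. Next, $(K-c)_+\ge K1\{K>c\}/(c+1)$, and $\mathbb E[K1\{K>c\}]=J\beta\,P(\mathrm{Bin}(J-1,\beta)\ge c)$. Therefore (9) implies

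$$P\big(\mathrm{Bin}(J-1,\beta)\ge c\big)\le(c+1)cz/J.$$

Among the $J-1$ trials, form $c$ disjoint groups of size $s=\lfloor(J-1)/c\rfloor\ge J/(2c)$. Since $s\beta\le2$, each group contains a success with probability at least $1-e^{-s\beta}\ge0.4\,s\beta\ge J\beta/(5c)$. Hence $(J\beta/(5c))^c\le(c+1)cz/J$. Using $(c+1)^{1/c}\le2$ and $c^{1/c}\le3/2$, we get $\beta\le15\alpha z$. This proves (8).

By (7), a receiver with $c(z-1)\le\mu_i\le cz$ has $\mathbb E2^{-h_i}\le2e^{-(z-1)/2}$. Only $z\le J$ is needed, because $\mu_i\le J$. The average is thus at most $30\alpha\sum_{z\ge1}z^2e^{-(z-1)/2}+o(1)$. Integrate over $\xi$. ∎

**Lemma D.2** (Hidden links cannot be guessed). *Given $\xi$ and the answers, let $A'$ be an independent draw from the conditional law of $A$. Let $H$ be the number of hidden links common to $A$ and $A'$. Then $\mathbb EH=o(R)$.*

*Proof.* Write the answers as $(F,\mathbf s)$, where $F$ is the set of directed nominations and $\mathbf s$ is the list of messages. Let $\mathcal C_F\subseteq\mathcal G$ be the set of networks that contain all links in $F$. For fixed $\xi$, let $\mathcal S_{F,\mathbf s}\subseteq\mathcal C_F$ be the set of networks that produce these answers. The conditional law of $A$ is uniform on $\mathcal S_{F,\mathbf s}$.

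Fix $\epsilon>0$. Put $t=\lceil\epsilon R\rceil$, $\gamma=(t!)^{-1/2}$ and $L=R\sqrt{\log R}$. By Markov's inequality, the messages have total length at most $L$ with probability $1-o(1)$. There are at most $3^{L+2R}$ such lists of messages.

Each network has $JR$ links, and each link can be named in four ways. Hence $\sum_F|\mathcal C_F|\le4^{JR}|\mathcal G|$. The probability that the total length is at most $L$ and $|\mathcal S_{F,\mathbf s}|<\gamma|\mathcal C_F|$ is therefore at most $\gamma\,3^{L+2R}\,4^{JR}$. This tends to zero because $\log t!\sim\epsilon R\log R$.

Now fix $A$ and its answers, and suppose first that $A'$ is uniform on $\mathcal C_F$. In each class, the $q$ receivers without a named link to that class are assigned uniformly to the $q$ remaining places, and each sender has at most $J$ places. Any given $j$ of these receivers all get the same friend as in $A$ with probability at most $J^j(q-j)!/q!$. The expected number of such $j$-sets is at most $J^j/j!$. The classes are independent, so

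$$P(H\ge t)\le\mathbb E\binom Ht\le\sum_{j_1+\dots+j_J=t}\ \prod_{b=1}^J\frac{J^{j_b}}{j_b!}=\frac{J^{2t}}{t!}.$$

If $A'$ is instead uniform on $\mathcal S_{F,\mathbf s}$ and $|\mathcal S_{F,\mathbf s}|\ge\gamma|\mathcal C_F|$, this probability is at most $J^{2t}/\sqrt{t!}\to0$. So $H/R\to0$ in probability. Since $H\le JR$, the lemma follows. ∎

### D.3 Proofs of Theorems 4.2 and 4.3

**Step 1: the prior.** Let $(x_{a1},\dots,x_{aJ})$, $a=1,\dots,m$, be shattered bags, and put $b_a(\pi)=\prod_j\pi(x_{aj})$. Take $m$ independent blocks with $R=J\lfloor n/(2mJ)\rfloor$, and leave the remaining people isolated. In block $a$, senders in $V_j$ have $X=x_{aj}$, and receivers have $X=x_{a1}$. The vector $Z_i$ also records each person's block and role.

Draw independent fair signs $\sigma_1,\dots,\sigma_m$. Given the network and treatments, receivers in block $a$ have independent outcomes in $\{-1,1\}$ with means $\sigma_a\theta f_i(A)$, where

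$$f_i(A)=D_i\prod_{k\in N_i}\phi(D_k).$$

All other outcomes are zero. The product depends only on the number of treated friends, so Assumption 3.1 holds. We use two specifications:

- (a) $\phi(d)=d$, with $\lambda(h)=2^{-J-h}$.
- (b) $\phi(d)=2d-1$, with $\lambda(h)=1\{h=0\}$, $m=v$, and bags that each repeat one value.

In both, $W(\pi)=(R\theta/n)\sum_a\sigma_ab_a(\pi)$.

Let $\Lambda=\sum_i\lambda(h_i)$, where the sum is over the receivers of one block. Suppose that $\mathbb E\Lambda\le(\mathcal I+o(1))R$ in every block, for a constant $\mathcal I>0$. Set $\theta^2=1/(8R\mathcal I)$, which is below one for large $n$. We show that

$$\liminf_{n\to\infty}\sqrt n\,\sup\mathrm{Reg}(\hat\pi)\ge\frac1{16}\sqrt{m/\mathcal I}.\tag{10}$$

**Step 2: testing one sign.** Condition on $\xi$ and the answers in block $a$, whose law does not depend on $\sigma_a$. Let $P_\pm$ be the conditional laws of that block's treatments and outcomes when $\sigma_a=\pm1$. Let $P_0$ be the law when $\theta=0$.

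The likelihood ratio $dP_\pm/dP_0$ is the average of $\prod_i(1\pm\theta f_i(A)Y_i)$ over the conditional law of $A$. So $P_+$ and $P_-$ have the same chi-square divergence $\chi^2$ from $P_0$. With $A'$ as in Lemma D.2,

$$1+\chi^2=\mathbb E\Big[\prod_i\big(1+\theta^2f_i(A)f_i(A')\big)\ \Big|\ \xi,\text{answers}\Big]\le\mathbb E\big[e^{\theta^2Q}\mid\xi,\text{answers}\big],$$

where $Q=\sum_if_i(A)f_i(A')$.

If $A$ and $A'$ share no hidden link at $i$, her two neighborhoods have exactly $J-h_i$ members in common. In that case $\mathbb E_D[f_i(A)f_i(A')]=\lambda(h_i)/2$. At most $H$ receivers are exceptions, so $\mathbb E_DQ\le\Lambda+H$.

Each term of $Q$ is bounded by one and shares a treatment with at most $4J^2$ terms. Hence $\mathrm{Var}_D\,Q\le4J^2R$. Together with Lemma D.2, this gives $\mathbb E(Q-\Lambda)_+=o(R)$.

Since $\theta^2Q\le1/(8\mathcal I)$, the mean value theorem gives

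$$e^{\theta^2Q}\le e^{\theta^2\Lambda}+e^{1/(8\mathcal I)}\,\theta^2(Q-\Lambda)_+.$$

Using $\min\{1,e^x-1\}\le2x$ for $x\ge0$, we obtain

$$\mathbb E\min\{1,\chi^2\}\le2\theta^2\,\mathbb E\Lambda+o(1)\le\tfrac14+o(1).$$

The total variation distance between $P_+$ and $P_-$ is at most $\min\{1,\sqrt{\chi^2}\}$. Given $\xi$, the other blocks are independent of block $a$. By Jensen's inequality, changing $\sigma_a$ therefore moves the law of all the data by at most $1/2+o(1)$ in total variation.

**Step 3: regret.** Because the bags are shattered, the regret of $\hat\pi$ is $R\theta/n$ times the expected number of blocks with $b_a(\hat\pi)\ne1\{\sigma_a=1\}$. By Step 2, each such error has probability at least $1/4-o(1)$ under the prior. Since $Rm/n\to1/2$, the average regret is at least $(1-o(1))\theta/8$. This proves (10).

**Step 4: the cost of the cap.** In specification (a), Lemma D.1 allows $\mathcal I=C2^{-J}\alpha$. Then (10) gives

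$$\liminf_{n\to\infty}\sqrt n\,\mathcal R_n\ge C^{-1}\sqrt{2^Jm/\alpha}.\tag{11}$$

Under independent naming, $h_i=0$ exactly when the $J-c$ friends whom $i$ omits all name her. This has probability $(c/J)^{J-c}$. Specification (b) with $\mathcal I=(c/J)^{J-c}$ proves Theorem 4.3.

**Step 5: the term that remains with complete lists.** Replace each random block by $R/J$ disjoint copies of the complete bipartite network $K_{J,J}$, each with one sender from every class. Disclose this network to the researcher. Let all receivers in a copy share one outcome in $\{-1,1\}$, with mean $\sigma_a\theta\prod_kD_k$, where the product is over the senders of that copy. Copies are independent. Members of a copy are within distance two of each other, so Assumption 3.1 holds.

Welfare is as before, and $1+\chi^2=(1+\theta^22^{-J})^{R/J}$. With $\mathcal I=2^{-J}/J$ and $\theta^2=1/(8R\mathcal I)$, we have $\chi^2\le e^{1/8}-1<1/4$. Step 3 gives

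$$\liminf_{n\to\infty}\sqrt n\,\mathcal R_n\ge\frac1{16}\sqrt{2^JJm}.$$

Combining this with (11) proves Theorem 4.2. The Corollary follows from Theorem 4.1, Theorem 4.2 and Example 4.1. ∎

## Appendix E Extension

*Proof of Proposition 5.1.* Run Survey 2 with $\bar N_k$ in place of $N_k$. A respondent whose own lottery number is lowest chooses herself and names nobody. Call $i$ complete if everyone in $\bar N_i$ chooses her. The argument in Appendix C applies with $t\le J^2+1$, and gives $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^2\le CJ^2$.

The sets $\bar N_i$ of complete people are known and disjoint. Add to each person's ticket a pair $(d_i,s_i)$ drawn uniformly from $\{0,1\}\times\{0,\dots,|N_i|\}$. For each complete $i$, set $D_i=d_i$ and treat exactly $s_i$ of her friends. Treat nobody else. Let $\hat\pi$ maximize $\sum_iG_i(\pi)$, where

$$G_i(\pi)=2(|N_i|+1)\,\omega_i\,Y_i\;1\Big\{d_i=\pi(X_i),\ s_i=\sum_{k\in N_i}\pi(X_k)\Big\}.$$

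Whenever $\omega_i\ne0$, we have $Y_i=Y_i(d_i,s_i)$. Hence $\sum_i\mathbb EG_i(\pi)=nW(\pi)$, and Lemma B.2 applies with $\bar G_i=4J\omega_i$. The regret is at most twice the expected uniform estimation error, which gives the stated bound. ∎
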